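\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Risk}{\mathsf{Risk}^\star}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\veps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\step}[1]{\smallskip\noindent$\boldsymbol{#1^o}$.}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
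\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\size}{size}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Dimension Plus Log-Degree:\\ Sharp Estimation under Unknown Systems of Linear Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
What does it cost not to know the linear equations that a noisy signal satisfies?
Let a signal in~$\C^N$ solve a linear system with~$k$ unknown coefficients and be observed in white complex Gaussian noise of level~$\sigma$.
We show that the risk of the oracle who knows the system can be matched up to the \emph{additive} term~$7\sigma^2k\log(eN/k)$, with no condition on the system or on the size of the signal.
For difference equations in~$q$ variables with~$m$ free inputs and order~$s$, the minimax risk on a window of length~$n$ is~$\sigma^2(mn+\Theta_q(s\log(en/s)))$.
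No stability, controllability or persistency of excitation is needed.
When~$m\ge1$, total least squares exceeds~$\sigma^2mn$ by at least a multiple of~$\sigma^2\sqrt n$, whereas a tractable estimator has excess polylogarithmic in~$n$.
The minimax bounds come from a general theorem: on \emph{every} complex algebraic variety~$V$, the minimax risk is at most~$\sigma^2(\dim V+2\log\deg V)$.
Its proof combines Stein's formula with the fact that complex varieties are minimal surfaces.
\end{abstract}

\section{Introduction}

Nemirovski~\cite{nem} asked how accurately, and at what computational cost, one can denoise a sequence that solves an unknown linear difference equation.
Ostrovskii~\cite{ost} settled both points up to logarithmic factors.
One equation in one variable describes a signal that evolves on its own.
We take up the problem for signals with several components, some of which drive the others:
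\begin{quote}
\em How much is lost by not knowing the \underline{system} of linear difference equations that a vector signal satisfies? How close to this loss can a tractable estimator come?
\end{quote}
Let~$\Delta$ be the lag operator on~$(\C^q)^\Z$, so that~$(\Delta x)_t=x_{t-1}$. A system of order at most~$s$ is
\begin{equation}\label{eq:system}
R(\Delta)x\equiv0,
\end{equation}
where~$R(z)$ is a~$p\times q$ polynomial matrix whose rows are independent over~$\C(z)$ and have degrees summing to at most~$s$.
The number of \emph{inputs} is~$m=q-p$.
By the work of Willems~\cite{willems}, every closed shift-invariant subspace of~$(\C^q)^\Z$ is the solution set of such a system. Moreover, the trajectories~$x=(u,z)$ of any state-space model
\begin{equation}\label{eq:state}
v_{t+1}=Av_t+Bu_t,\qquad z_t=Cv_t+Du_t,\qquad u_t\in\C^m,\ z_t\in\C^p,\ v_t\in\C^s,
\end{equation}
solve a system with~$m$ inputs and order at most~$s$.

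Let~$\XX_{q,m,s}\subseteq\C^{N}$, with~$N=qn$, consist of the windows~$(x_0,\dots,x_{n-1})$ of all solutions to all such systems. We observe
\begin{equation}\label{eq:model}
y=x+\sigma\xi\in\C^N,
\end{equation}
where the~$\xi_i$ are i.i.d.~circular complex Gaussians with~$\E|\xi_i|^2=1$, and~$\sigma$ is known.
Inputs and outputs are both noisy. This is the errors-in-variables setting of system identification~\cite{soderstrom}; see~\cite{kiani} for recent work.
The minimax risk of a set~$X\subseteq\C^N$ is
\[
\Risk(X):=\inf_{\wh x:\,\C^N\to\C^N}\ \sup_{x\in X}\ \E\|\wh x(y)-x\|^2 .
\]
An oracle who knows~$R$ can project~$y$ on a subspace of dimension at most~$mn+s$, and so has risk at most~$\sigma^2(mn+s)$.
The first question thus asks for the \emph{excess}~$\sigma^{-2}\Risk(\XX_{q,m,s})-mn$.

\paragraph{Baseline: the scalar case and least squares.}
The class~$\XX_{1,0,s}$ contains the signals with an~$s$-sparse discrete Fourier transform (DFT), so its risk is at least of order~$\sigma^2s\log(en/s)$.
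Building on~\cite{jn,hjno}, the paper~\cite{ost} matches this up to logarithmic factors by fitting a reproducing filter with a small spectrum.

Once~$m\ge1$, the term~$mn$ dominates. A bound that is accurate up to a constant factor then says nothing about the excess: for fixed~$q$, the estimator~$\wh x=y$ already attains it.
The leading constant has to be exactly one.
The bounds in~\cite{jn,hjno,ost} lack this precision, and so do those obtained from covering numbers of algebraic sets~\cite{zk}.
The standard estimator here is the nearest point of the model, known as global or structured total least squares~\cite{roorda,markovsky}.
Its excess is at least of order~$\sqrt n$; see Proposition~\ref{prop:ls}.

\paragraph{Going beyond least squares: mixing projections.}
For finitely many subspaces, the remedy is to average the projections instead of selecting one~\cite{george,lb}.

\begin{theorem}[Leung and Barron~\cite{lb}, in our normalization]\label{th:lb}
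For any subspaces~$S_1,\dots,S_J$ of~$\C^N$, there is an estimator such that, for all~$x\in\C^N$,
\[
\E\|\wh x-x\|^2\le\min_i\left\{\dist^2(x,S_i)+\sigma^2\dim S_i\right\}+2\sigma^2\log J.
\]
\end{theorem}

\paragraph{Towards our results.}
Our family of subspaces is a continuum.
One can discretize it, or put a prior on it as in~\cite{ds}. The resulting bound grows with~$\|x\|/\sigma$, since a larger signal requires a finer resolution, and it is infinite in the worst case.
This matters in practice too, as the solutions of~\eqref{eq:system} may grow exponentially in~$n$.
In the static case~$s=0$, the matrix shrinkage estimator of Efron and Morris~\cite{em} avoids the difficulty, but it relies on a unitary invariance that is absent for~$s\ge1$.
We instead treat the union of the subspaces as one geometric object, and mix over its \emph{points} with respect to its surface measure.

\subsection{Our results and organization of the paper}

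There are two main results. The first holds for all complex algebraic models.

\begin{theorem}[Simplified version of Theorem~\ref{th:main}]\label{th:main-intro}
For every algebraic variety~$V\subseteq\C^N$,
\[
\Risk(V)\le\sigma^2\,(\dim V+2\log\deg V).
\]
\end{theorem}

If~$V$ is a cone, then also~$\Risk(V)\ge\sigma^2\dim V$ by Lemma~\ref{lem:cone}.
Counting parameters therefore gives the minimax risk up to an additive~$2\sigma^2\log\deg V$.
The ambient dimension, the curvature and the singularities of~$V$ play no further role.
The second result answers the first question above.

\begin{theorem}[Theorem~\ref{th:systems} for a fixed number of variables]
Let~$0\le m<q$, $s\ge1$ and~$n\ge(m+1)(s+1)$. With constants depending only on~$q$,
\[
\sigma^{-2}\,\Risk(\XX_{q,m,s})-mn\ \asymp\ s\log(en/s).
\]
\end{theorem}

\paragraph{Extensions.}
\begin{itemize}
\item[] {\bf Arbitrary equations.}
The comparison with sparse vectors made in~\cite{ost} does not need shift-invariance.
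In \emph{any} linear system,~$k$ unknown coefficients cost at most a constant times the risk of a~$k$-sparse vector (Theorem~\ref{th:equations}).
\item[] {\bf Polynomial models.}
For cones with a polynomial parametrization, the minimax risk equals~$\sigma^2$ times the dimension, up to a factor logarithmic in the degree of the parametrization (Corollary~\ref{cor:poly}). This covers weighted automata and low-rank tensors.
\item[] {\bf Tractability.}
For fixed~$q$, a polynomial-time estimator has excess~$O(s\log^3n)$ on the signals of~$\XX_{q,m,s}$ with~$\|x\|/\sigma\le n^{O(1)}$, and~$O(s\log^3n+s^2\log^2n)$ on all of them (Theorem~\ref{th:tractable}).
This answers the second question only in part: we do not know a tractable estimator whose excess is nearly linear in~$s$ at every amplitude.
\end{itemize}

\paragraph{Paper organization.}
Section~\ref{sec:geometry} contains the analytic result on which Theorem~\ref{th:main-intro} rests.
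The statistical results are stated in Section~\ref{sec:stat} and proved in Section~\ref{sec:proofs}.
Appendix~\ref{apx} supplies the degree bounds, the lower bound for cones, and an approximation lemma.

\subsection{Notation}

\paragraph{Vectors and constants.}
We write~$\|\cdot\|$ and~$\langle\cdot,\cdot\rangle$ for the Euclidean norm and the Hermitian product, and~$\|\cdot\|_\op$, $\|\cdot\|_F$ for the operator and Frobenius norms.
Gradients and divergences are taken in~$\C^N=\R^{2N}$, where~$\xi$ has covariance~$\frac12I_{2N}$.
The constants~$c,C>0$ are absolute and may change from line to line. Logarithms are natural.

\paragraph{Varieties.}
A \emph{variety} is a nonempty irreducible algebraic subset of~$\C^N$. Dimensions are complex.
The \emph{degree} of a variety is the number of its points in a generic affine subspace of complementary dimension.
A \emph{cone} is a set invariant under multiplication by positive numbers.

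\section{Gaussian integrals over algebraic varieties}\label{sec:geometry}

Let~$V\subseteq\C^N$ be a variety of dimension~$d$, and let~$\cH$ be the~$2d$-dimensional Hausdorff measure on~$V$.
Almost every~$v\in V$ is a smooth point. There we denote by~$P_v$ the orthogonal projector on the tangent space, which has real rank~$2d$.
We use two classical facts.
\begin{itemize}
\item[(F1)] Complex varieties minimize area~\cite[5.4.19]{federer}, so their first variation vanishes. That is, $\int_V\tr(P_v\,DF(v))\,d\cH(v)=0$ for every compactly supported~$C^1$ vector field~$F$ on~$\R^{2N}$.
\item[(F2)] A ball of radius~$r$ has~$\cH$-measure at most~$\deg V\cdot\pi^dr^{2d}/d!$. If its center lies on~$V$, it has~$\cH$-measure at least~$\pi^dr^{2d}/d!$. See~\cite[Ch.~3]{chirka}.
\end{itemize}
For~$\beta>0$ and~$y\in\C^N$, put
\[
\Theta_\beta(y):=\Big(\frac\beta\pi\Big)^d\int_Ve^{-\beta\|v-y\|^2}\,d\cH(v).
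\]
Let~$\G$ denote expectation under the probability measure on~$V$ proportional to~$e^{-\beta\|v-y\|^2}d\cH(v)$. Its mean and total variance are
\[
\mu_\beta(y):=\G\,v,\qquad\Var_\beta(y):=\G\,\|v-\mu_\beta(y)\|^2 .
\]

\begin{proposition}\label{prop:geometry}
For all~$\beta>0$ and~$x,y\in\C^N$,
\begin{gather}
\Var_\beta(y)\ge d/\beta,\label{eq:var}\\
\exp\big(-\beta\dist^2(y,V)\big)\le\Theta_\beta(y)\le\deg V,\label{eq:theta}\\
\E\log\Theta_\beta(x+\xi)\ge-\beta\big(\dist^2(x,V)+N-d\big).\label{eq:elog}
\end{gather}
\end{proposition}

\begin{remark}
The three lower bounds are equalities when~$V$ is an affine subspace.
The function~$\Theta_\beta$ is the Gaussian density from Huisken's monotonicity formula~\cite{huisken}.
The lower bound in~\eqref{eq:theta} is known from the moving-center estimates of~\cite{bh,zhu}; we rederive it by the path argument of Li and Yau~\cite{ly}.
What matters for statistics is that the constants in~\eqref{eq:var} and~\eqref{eq:elog} are exact, so that the terms of order~$N$ will cancel in Stein's formula.
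\end{remark}

\subsection{Proof of Proposition~\ref{prop:geometry}}

\step1
By~(F2) and a cutoff, (F1) applies to the field~$F(v)=(v-a)e^{-\beta\|v-y\|^2}$ for any~$a\in\C^N$. This gives
\[
\G\,\Re\langle P_v(v-y),\,v-a\rangle=d/\beta .
\]
Taking~$a=y$ shows that~$\G\|P_v(v-y)\|^2=d/\beta$.
Taking~$a=\mu_\beta(y)$ and using Cauchy--Schwarz gives~$(d/\beta)^2\le(d/\beta)\Var_\beta(y)$.
This proves~\eqref{eq:var}, which is trivial if~$d=0$.

\step2
Differentiation under the integral sign gives
\begin{equation}\label{eq:grad}
\nabla\log\Theta_\beta=2\beta(\mu_\beta-y),\qquad \dv\mu_\beta=2\beta\,\Var_\beta .
\end{equation}
Indeed, the Jacobian of~$\mu_\beta$ is~$2\beta$ times the real covariance matrix of~$v$. By~\eqref{eq:var},
\begin{align}
\partial_\beta\log\Theta_\beta&=d/\beta-\Var_\beta-\|\mu_\beta-y\|^2\le-\|\mu_\beta-y\|^2,\label{eq:dbeta}\\
\dv\nabla\log\Theta_\beta&=4\beta^2\,\Var_\beta-4\beta N\ge-4\beta(N-d).\label{eq:laplace}
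\end{align}

\step3
The integral defining~$\Theta_\beta(y)$ equals~$\int_0^\infty\beta e^{-\beta u}\,\cH\{v:\|v-y\|^2\le u\}\,du$.
So~(F2) gives~$\Theta_\beta\le\deg V$ everywhere and~$\Theta_\beta\ge1$ on~$V$.
Now fix~$v\in V$ and~$B>\beta$, and let~$\eta=(1/\beta-1/B)^{-1}$. The path
\[
y(b)=v+\eta\,(1/b-1/B)(y-v),\qquad b\in[\beta,B],
\]
joins~$y$ to~$v$. Write~$\rho=\|\mu_b(y(b))-y(b)\|$. By~\eqref{eq:grad} and~\eqref{eq:dbeta},
\[
\frac{d}{db}\log\Theta_b(y(b))\le-\rho^2+\frac{2\rho\,\eta\|y-v\|}{b}\le\frac{\eta^2\|y-v\|^2}{b^2}.
\]
Integrating, we get~$0\le\log\Theta_B(v)\le\log\Theta_\beta(y)+\eta\|y-v\|^2$.
Letting~$B\to\infty$ and minimizing over~$v$ proves~\eqref{eq:theta}.

\step4
By Jensen's inequality and~\eqref{eq:theta},
\begin{equation}\label{eq:growth}
\frac\beta2\,\G\|v-y\|^2\le\log\frac{2^d\,\Theta_{\beta/2}(y)}{\Theta_\beta(y)}\le\log(2^d\deg V)+\beta\dist^2(y,V).
\end{equation}
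Hence~$g=\log\Theta_\beta$ and its first two derivatives in~$y$ grow at most polynomially. The heat equation then gives
\[
\E g(x+\xi)=g(x)+\frac14\int_0^1\E\,(\dv\nabla g)(x+\sqrt\tau\,\xi)\,d\tau .
\]
Inserting~\eqref{eq:theta} and~\eqref{eq:laplace} yields~\eqref{eq:elog}.\qed

\section{Statistical guarantees}\label{sec:stat}

\paragraph{Roadmap.}
Section~\ref{sec:varieties} gives the oracle inequality for varieties.
We specialize it to arbitrary linear systems in Section~\ref{sec:equations}, and to systems of difference equations in Section~\ref{sec:systems}.
We make no claim that the estimators of these three subsections are tractable. Computation is the subject of Section~\ref{sec:tractable}.

\subsection{Estimation on algebraic varieties}\label{sec:varieties}

Let~$V_1,\dots,V_J\subseteq\C^N$ be varieties, with dimensions~$d_i$ and Hausdorff measures~$\cH_i$. Let~$w_i>0$ satisfy~$\sum_iw_i\le1$.
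Rescale the data and the varieties so that~$\sigma=1$; dimensions and degrees do not change.
On the pairs~$(i,v)$ with~$v\in V_i$, consider the measure
\begin{equation}\label{eq:gibbs}
\frac{w_i}{\deg V_i}\Big(\frac\beta\pi\Big)^{d_i}\exp\Big(-\beta\big(\|v-y\|^2+2d_i\big)\Big)\,d\cH_i(v).
\end{equation}
Let~$\wh x_\beta(y)$ be the mean of~$v$ under its normalization. The estimator averages these means over~$\beta$:
\begin{equation}\label{eq:estimator}
\wh x:=2\int_0^{1/2}\wh x_\beta\,d\beta .
\end{equation}

\begin{theorem}\label{th:main}
For every~$x\in\C^N$, the integral~\eqref{eq:estimator} converges almost surely, and
\[
\E\|\wh x-x\|^2\le\min_i\left\{\dist^2(x,V_i)+\sigma^2\dim V_i+2\sigma^2\log\frac{\deg V_i}{w_i}\right\}.
\]
\end{theorem}

\paragraph{Discussion.}
Subspaces have degree one, so Theorem~\ref{th:lb} is recovered with the same constants.
In this bound, a variety of degree~$J$ costs the same as~$J$ subspaces of its dimension.
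The factor~$2$ cannot be lowered below~$1$, because the union of the~$N$ coordinate axes has minimax risk at least~$(1-o(1))\sigma^2\log N$; see~\cite{djhs}.

\begin{corollary}\label{cor:poly}
Let~$X\subseteq\C^N$ be the image of a polynomial map of degree~$h\ge1$, and let~$d$ be the maximal rank of its Jacobian. If~$X$ is a cone, then
\[
\sigma^2d\le\Risk(X)\le(1+2\log h)\,\sigma^2d .
\]
The upper bound also holds when~$X$ is not a cone.
\end{corollary}

For example, this determines within a factor of~$3.2$ the minimax risk of complex three-way tensors of any given format and rank.
Another example is the noncommutative version of~$\XX_{1,0,s}$. It consists of the weighted automata~$x(a_1\cdots a_l)=c^\top A_{a_1}\cdots A_{a_l}b$ with~$s$ states and~$r$ letters, observed on any set of words of length at most~$L$.
Here~$h\le L+2$ and~$d\le rs^2+2s$.

\begin{remark}
For real observations with noise variance~$\sigma^2$, one can add independent imaginary noise, apply Theorem~\ref{th:main} to the complexified model, and keep the real part. This gives the same bound with~$2\sigma^2$ in place of~$\sigma^2$.
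We do not know whether the leading constant one persists for real varieties.
\end{remark}

\subsection{Unknown linear equations}\label{sec:equations}

\begin{theorem}\label{th:equations}
Let~$1\le k\le N$, and let~$T(\theta)$ be a matrix with~$N$ columns whose entries are affine functions of~$\theta\in\C^k$.
Let~$\Pi_\theta$ be the orthogonal projector on~$\ker T(\theta)$.
There is an estimator such that, for all~$x\in\C^N$,
\[
\E\|\wh x-x\|^2\le\inf_{\theta\in\C^k}\E\|\Pi_\theta y-x\|^2+7\sigma^2k\log(eN/k).
\]
\end{theorem}

The remainder has the right order once~$N/k$ exceeds a constant.
To see this, take for~$T(\theta)$ the diagonal matrix with entries~$f_\theta(1),\dots,f_\theta(N)$, where~$f_\theta$ is the monic polynomial of degree~$k$ with lower coefficients~$\theta$.
The oracle then has risk at most~$\sigma^2k$ on every~$k$-sparse vector. The minimax risk on these vectors is at least~$c\sigma^2k\log(eN/k)$; see~\cite{verzelen}.

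The theorem applies to an unknown stencil on any finite subset of~$\Z^d$, or of any other group.
For instance, the solutions of an unknown five-point difference equation on an~$n\times n$ grid can be estimated with risk~$\sigma^2(4n+O(\log n))$. Knowing the equation gives~$\sigma^2(4n-4)$.

\subsection{Minimax risk on~$\XX_{q,m,s}$}\label{sec:systems}

\begin{theorem}\label{th:systems}
Let~$0\le m<q$, $s\ge1$ and~$n\ge(m+1)(s+1)$. Put~$k=qs+m(q-m)$. Then
\[
c\Big(k+s\log\frac{en}{s}\Big)\ \le\ \frac{\Risk(\XX_{q,m,s})}{\sigma^2}-mn\ \le\ 6k\log\frac{en}{m+s}.
\]
\end{theorem}

The two sides have the same order for bounded~$q$. For growing~$q$ they differ by at most one logarithm, and we leave that gap open.

\begin{proposition}\label{prop:ls}
Let~$1\le m<q$, and let~$\wh x^{\rm LS}$ be a point nearest to~$y$ in the closure of~$\XX_{q,m,s}$. At~$x=0$ one has~$\E\|\wh x^{\rm LS}-x\|^2\ge\sigma^2(mn+c\sqrt n)$.
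\end{proposition}

\subsection{A tractable estimator}\label{sec:tractable}

Let~$\zeta_j=e^{2\pi ij/n}$ and~$Y_j=n^{-1/2}\sum_{t=0}^{n-1}y_t\zeta_j^t\in\C^q$ for~$0\le j<n$. Put~$\Lambda=\log(eqn)$.

A \emph{model}~$\cM$ is a partition of~$\{0,\dots,n-1\}$ into intervals~$I$, each carrying an integer~$r_I\in[0,n]$.
A \emph{filter} of this model is an affine map~$\Psi:\C^N\to\C^N$ of the form
\[
(\Psi Y)_j=F_I(\zeta_j)Y_j+g_I(\zeta_j),\qquad\|F_I(\zeta_j)\|_\op\le2\qquad(j\in I).
\]
Here~$F_I$ and~$g_I$ are matrix and vector Laurent polynomials with exponents in~$[-r_I,r_I]$.
Write~$\tr\Psi$ for the complex trace of the linear part. With a large absolute constant~$\lambda$, define
\[
\sS(\Psi)=\|\Psi Y\|^2-2\sigma^2\Re\tr\Psi,\qquad
\size(\cM)=q(q+1)\sum_I(2r_I+1),\qquad
\pen(\cM)=\lambda\sigma^2\Lambda\size(\cM).
\]
The procedure has three steps. Both minimizations run over all models and all their filters.
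\begin{enumerate}
\item Let~$(\cM_1,\Psi_1)$ minimize~$\sS(\Psi)+\pen(\cM)$.
\item Let~$(\cM_2,\Psi_2)$ minimize~$\sS(\frac12\Psi_1+\frac12\Psi)+\frac12\pen(\cM)$.
\item Put~$\wh\Psi=\frac34\Psi_1+\frac14\Psi_2$, and let~$\wh x$ be the inverse DFT of~$Y-\wh\Psi Y$.
\end{enumerate}

\begin{remark}
Both criteria are sums over the intervals. For given~$(I,r_I)$, one minimizes a convex quadratic under operator norm constraints, which is a semidefinite program.
After solving these~$O(n^3)$ programs, one finds the best partition by a shortest path computation.
Accuracy~$\sigma^2/n$ in each program suffices, since it changes the bound below by~$O(\sigma^2)$.

Local polynomial models in frequency are common in system identification~\cite{ps}.
The two-step aggregation follows the star and greedy methods of~\cite{audibert,drz}, and its analysis for affine estimators is close to~\cite{bellec}.
\end{remark}

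\begin{theorem}\label{th:tractable}
This estimator uses neither~$m$ nor~$s$. For all~$0\le m<q$, $1\le s<n$ and~$x\in\XX_{q,m,s}$,
\[
\E\|\wh x-x\|^2\le\sigma^2mn+C\sigma^2q^4s\,\Lambda^2\Big(\Lambda+\min\big\{s,\ \log(1+\|x\|/\sigma)\big\}\Big).
\]
\end{theorem}

\section{Proofs of statistical results}\label{sec:proofs}

By scaling, we take~$\sigma=1$ throughout.

\subsection{Proof of Theorem~\ref{th:main} and Corollary~\ref{cor:poly}}

\step1
Let~$\Theta^i_\beta$ be the function of Section~\ref{sec:geometry} for~$V_i$. By~\eqref{eq:theta}, the total mass of~\eqref{eq:gibbs} satisfies
\begin{equation}\label{eq:Z}
Z_\beta(y)=\sum_i\frac{w_i}{\deg V_i}\,e^{-2\beta d_i}\,\Theta^i_\beta(y)\le1 .
\end{equation}
Under the normalized measure, let~$\bar d$ be the mean of~$d_i$, and let~$\Var$ be the total variance of~$v$.
The variance of a mixture is at least the average variance of its components. So~\eqref{eq:var} gives~$\Var\ge\bar d/\beta$.
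As in~\eqref{eq:grad} and~\eqref{eq:dbeta},
\[
\dv\wh x_\beta=2\beta\,\Var,\qquad
-\partial_\beta\log Z_\beta=\|\wh x_\beta-y\|^2+\Var-\bar d/\beta+2\bar d .
\]
Consequently, for~$\beta\le1/2$,
\begin{equation}\label{eq:key}
\|\wh x_\beta-y\|^2+\dv\wh x_\beta
=-\partial_\beta\log Z_\beta-(1-2\beta)\big(\Var-\bar d/\beta\big)
\le-\partial_\beta\log Z_\beta .
\end{equation}

\step2
By~\eqref{eq:growth}, the map~$\wh x_\beta$, its Jacobian and~$\partial_\beta\log Z_\beta$ grow at most polynomially in~$y$, locally uniformly in~$\beta>0$.
Thus Stein's formula~\cite{stein} applies:
\[
\E\|\wh x_\beta-x\|^2=\E\big[\|\wh x_\beta-y\|^2+\dv\wh x_\beta\big]-N .
\]
Integrate over~$\beta\in[\veps,1/2]$. By~\eqref{eq:key} and~\eqref{eq:Z},
\[
\int_\veps^{1/2}\E\|\wh x_\beta-x\|^2\,d\beta
\le\E\log\frac{Z_\veps(y)}{Z_{1/2}(y)}-\Big(\frac12-\veps\Big)N
\le-\E\log Z_{1/2}(y)-\Big(\frac12-\veps\Big)N .
\]

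\step3
Keep only the~$i$th term in~$Z_{1/2}$ and apply~\eqref{eq:elog}:
\[
-\E\log Z_{1/2}(y)\le\log\frac{\deg V_i}{w_i}+d_i+\frac12\big(\dist^2(x,V_i)+N-d_i\big).
\]
As~$\veps\to0$, the terms with~$N$ cancel, and we obtain
\[
2\int_0^{1/2}\E\|\wh x_\beta-x\|^2\,d\beta\le\dist^2(x,V_i)+d_i+2\log\frac{\deg V_i}{w_i}.
\]
In particular,~\eqref{eq:estimator} converges almost surely. Jensen's inequality finishes the proof of the theorem.
The corollary follows from it together with Lemmas~\ref{lem:image} and~\ref{lem:cone}.\qed

\subsection{Proof of Theorem~\ref{th:equations}}

Fix~$r\in\{0,\dots,N\}$ such that the locally closed set~$\Omega_r=\{\theta:\operatorname{rank}T(\theta)=r\}$ is nonempty.
Pick a point in each of its irreducible components. For a generic matrix~$K$ with~$r$ rows, the product~$KT(\theta)$ has rank~$r$ at all these points.
The subset of~$\Omega_r$ where the rank of~$KT(\theta)$ is smaller therefore has lower dimension, and we repeat the argument on it.
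This produces at most~$k+1$ matrices~$K$ with the following property: for every~$\theta\in\Omega_r$, one of the products~$KT(\theta)$ has full row rank, and hence has the same kernel as~$T(\theta)$.

Apply Lemma~\ref{lem:kernel} to each family~$KT(\cdot)$.
The resulting variety has dimension at most~$N-r+k$, and degree at most
\[
H:=(eN/k)^k\ge\sum_{j\le k}\binom Nj .
\]
Over all~$r$, there are at most~$(N+1)(k+1)\le H^2$ such varieties.
Theorem~\ref{th:main} with equal weights gives, for every~$\theta$,
\[
\E\|\wh x-x\|^2\le\dist^2(x,\ker T(\theta))+\dim\ker T(\theta)+k+6\log H .
\]
The first two terms add up to~$\E\|\Pi_\theta y-x\|^2$, and~$k\le\log H$.\qed

\subsection{Proof of Theorem~\ref{th:systems} and Proposition~\ref{prop:ls}}

Note that~$k=p(m+s)+ms$. Hence~$s\le k$ and~$p(m+s)\le k\le pn$.

\medskip\noindent\textbf{\em Upper bound.}
After reordering the rows of~$R$, their degrees are bounded by integers~$\ell_1\ge\dots\ge\ell_p\ge0$ with sum~$s$. There are at most~$2^s$ such sequences~$\ell$.
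Fix one. The matrices~$R$ obeying these bounds form a vector space of dimension~$q(s+p)$.
Let~$T(R)x=0$ be the system of the~$pn-s$ equations
\[
(R_i(\Delta)x)_t=0,\qquad1\le i\le p,\quad\ell_i\le t<n,
\]
where~$R_i$ is the~$i$th row. These equations involve only the window.
A linear dependence among them, with coefficients~$c_{it}$, means that~$\sum_i\big(\sum_tc_{it}z^{-t}\big)R_i(z)=0$.
So~$T(R)$ has full row rank whenever the rows of~$R$ are independent over~$\C(z)$, which is the case for generic~$R$.
Lemma~\ref{lem:kernel} gives a variety~$V_\ell$ with
\[
\dim V_\ell=mn+s+\kappa,\qquad\deg V_\ell\le\binom{pn-s}{\kappa}
\]
for some~$\kappa$. These varieties cover~$\XX_{q,m,s}$.

To bound~$\kappa$, consider the~$p\times p$ polynomial matrices~$G$ with~$\deg G_{ij}\le\ell_i-\ell_j$, where~$G_{ij}=0$ if~$\ell_i<\ell_j$.
They form a space that contains the identity and has dimension
\[
\sum_{i,j}(\ell_i-\ell_j+1)_+\ge\sum_{i,j}(\ell_i-\ell_j+1)=p^2 .
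\]
The product~$GR$ obeys the same degree bounds as~$R$, and each row of~$T(GR)$ is a combination of rows of~$T(R)$.
If~$R$ has independent rows, then~$G\mapsto GR$ is injective, and~$GR$ has independent rows for generic~$G$.
Thus the generic fiber of the map~$(R,x)\mapsto x$ onto~$V_\ell$ has dimension at least~$p^2$. It follows that~$\kappa\le q(s+p)-p^2=k$.

Theorem~\ref{th:main} with weights~$2^{-s}$ now gives
\[
\Risk(\XX_{q,m,s})-mn\le s+k+2k\log\frac{epn}{k}+2s\log2\le6k\log\frac{epn}k\le6k\log\frac{en}{m+s}.
\]

\noindent\textbf{\em Lower bound.}
The class contains every signal whose first~$m$ components are arbitrary, whose next component has an~$s$-sparse DFT, and whose other components vanish.
Bayes risks add under product priors. So the lower bound for sparse vectors~\cite{verzelen} gives an excess of at least~$cs\log(en/s)$.
It remains to show that the excess is at least~$k/2$.

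If~$m=0$, the class contains the subspace of signals~$x_t=\sum_{j<s}c_j\zeta_j^t$ with~$c_j\in\C^q$: take a diagonal~$A$ in~\eqref{eq:state}. Its dimension is~$qs=k$.

If~$m\ge1$, consider the signals~$(u,G(\Delta)u)$. Here~$u$ is supported in the window, and~$G$ is a~$p\times m$ polynomial matrix from one of two spaces:
\begin{itemize}
\item[(a)] the first column has degree at most~$s$ and the others are constant;
\item[(b)] the first row has degree at most~$s$ and the others vanish.
\end{itemize}
In both cases a shift register of length~$s$ realizes~$G$ in the form~\eqref{eq:state}.
The spaces have dimensions~$p(m+s)$ and~$m(s+1)$, one of which is at least~$k/2$.
Let the~$i$th component of~$u^\circ$ be the unit pulse at time~$(i-1)(s+1)$.
The shifts~$\Delta^lu^\circ_i$ with~$0\le l\le s$ are distinct pulses inside the window.
Hence the differential of~$(u,G)\mapsto(u,G(\Delta)u)$ at~$(u^\circ,0)$ is injective.
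Lemma~\ref{lem:cone} gives~$\Risk(\XX_{q,m,s})\ge mn+k/2$.

\medskip\noindent\textbf{\em Least squares.}
The model is a cone. So~$\|\wh x^{\rm LS}\|^2=\|y\|^2-\|y-\wh x^{\rm LS}\|^2$, which is at least the squared norm of the projection of~$y$ on any subspace of the model.
Use the two subspaces of signals supported on the components~$\{1,\dots,m\}$ and~$\{1,\dots,m-1,m+1\}$.
Let~$\gamma$ and~$\gamma'$ be the squared norms of the components~$m$ and~$m+1$ of~$\xi$. At~$x=0$,
\[
\E\|\wh x^{\rm LS}\|^2\ge(m-1)n+\E\max\{\gamma,\gamma'\}=mn+\tfrac12\E|\gamma-\gamma'| .
\]
The difference~$\gamma-\gamma'$ has second moment~$2n$ and fourth moment~$O(n^2)$. H\"older's inequality then gives~$\E|\gamma-\gamma'|\ge c\sqrt n$.\qed

\subsection{Proof of Theorem~\ref{th:tractable}}

Write~$Y=X+\Xi$ for the DFT of~\eqref{eq:model}. The noise~$\Xi$ has the same law as~$\xi$.
We first show that every deterministic model~$\cM_*$ and every deterministic filter~$\Psi_*$ of it satisfy
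\begin{equation}\label{eq:oracle}
\E\|\wh x-x\|^2\le\E\|Y-\Psi_*Y-X\|^2+\pen(\cM_*)+C .
\end{equation}

\step1
Abbreviate~$\pen_i=\pen(\cM_i)$, and put
\[
\Phi=\sS(\Psi_*)+\pen_*,\qquad a=\|\Psi_1Y-\Psi_*Y\|,\qquad b=\|\wh\Psi Y-\Psi_1Y\|.
\]
We use the identity~$\sS(\frac{\Psi+\Psi'}2)=\frac12\sS(\Psi)+\frac12\sS(\Psi')-\frac14\|\Psi Y-\Psi'Y\|^2$.
Comparing with~$\Psi_*$ in the two minimizations gives
\[
\sS(\Psi_1)+\pen_1\le\Phi,\qquad
\sS\big(\tfrac{\Psi_1+\Psi_2}2\big)+\tfrac12(\pen_1+\pen_2)\le\Phi-\tfrac14a^2 .
\]
Average these inequalities and use the identity once more:
\[
\sS(\wh\Psi)+\tfrac14(\pen_1+\pen_2)\le\Phi-\tfrac18a^2-b^2\le\Phi-\tfrac19(a+b)^2\le\Phi-\tfrac19\|\wh\Psi Y-\Psi_*Y\|^2 .
\]
For every affine~$\Psi$ one has
\[
\|Y-\Psi Y-X\|^2=\|\Xi\|^2+\sS(\Psi)-2\Re\big(\langle\Xi,\Psi Y\rangle-\tr\Psi\big).
\]
Let~$v=\wh\Psi X-\Psi_*X$, and let~$B$ be the linear part of~$\wh\Psi-\Psi_*$, so that~$\|B\|_\op\le4$. The last two displays give
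\begin{equation}\label{eq:basic}
\|\wh x-x\|^2\le\|Y-\Psi_*Y-X\|^2+\pen_*+\Gamma(v,B)-\tfrac14(\pen_1+\pen_2),
\end{equation}
where
\[
\Gamma(v,B):=-2\Re\big(\langle\Xi,v+B\Xi\rangle-\tr B\big)-\tfrac19\|v+B\Xi\|^2 .
\]

\step2
For fixed~$(v,B)$ with~$\|B\|_\op\le4$, put~$\tau^2=\|v\|^2+\|B\|_F^2$.
Then~$\Gamma(v,B)$ is a polynomial of degree two in a Gaussian vector, with mean~$-\tau^2/9$.
Its linear part has norm at most~$C\tau$. Its quadratic part has Frobenius norm at most~$C\tau$ and operator norm at most~$C$.
After diagonalization, Bernstein's inequality shows that with probability at least~$1-e^{-u}$,
\[
\Gamma(v,B)\le-\tau^2/9+C\tau\sqrt u+Cu\le Cu .
\]
Now fix the two models. The pairs~$(v,B)$ that can arise lie in a deterministic vector space of dimension at most~$D=\size(\cM_1)+\size(\cM_2)+1$.
On the event~$\mathcal E=\{\|\Xi\|^2\le4N\}$, we have~$\Gamma\le0$ unless~$\|v\|\le C\sqrt N$.
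In that range,~$\Gamma$ is~$CN$-Lipschitz for the norm~$\|v\|+\|B\|_\op$, and a~$1/N$-net has at most~$(CN^2)^{2D}$ points.
Thus the probability that~$\mathcal E$ holds and~$\sup\Gamma>C(D\Lambda+u)$ is at most~$e^{-u}$.

There are at most~$(2n^2)^J$ models with~$J$ intervals, and each has size at least~$2J$. Hence~$\sum_\cM e^{-2\Lambda\size(\cM)}\le1$.
Take a union bound over pairs of models. For large~$\lambda$, it shows that the positive part of~$\Gamma-\frac14(\pen_1+\pen_2)$ in~\eqref{eq:basic} has expectation at most~$C$ on~$\mathcal E$.
Off~$\mathcal E$, we use~$\Gamma\le9\|\Xi\|^2+8N$ and~$\mathrm{Prob}(\mathcal E^c)\le e^{-N}$. This proves~\eqref{eq:oracle}.

\step3
We turn to the construction of~$\Psi_*$.
Let~$x$ solve~\eqref{eq:system} with row degrees~$\ell_i$.
The cyclic convolution of~$R_i$ with the window vanishes at all times~$t\ge\ell_i$.
Therefore~$R(\zeta_j)X_j=\rho(\zeta_j)$ for a polynomial vector~$\rho$ with~$\deg\rho_i<\ell_i$; this is the usual transient term~\cite{ps}.
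Let~$\wt R(z)$ be the conjugate transpose of~$R(1/\bar z)$, and set
\[
Q=\det(R\wt R)\not\equiv0,\qquad F=\wt R\,\adj(R\wt R)\,R,\qquad g=-\wt R\,\adj(R\wt R)\,\rho .
\]
The~$(i,i')$ entry of~$R\wt R$ has exponents in~$[-\ell_{i'},\ell_i]$. Expanding the determinants shows that~$Q$, $F$ and~$g$ have exponents in~$[-s,s]$.
We have~$F(\zeta_j)X_j+g(\zeta_j)=0$ for all~$j$. If~$Q(\zeta_j)\ne0$, then~$F(\zeta_j)/Q(\zeta_j)$ is an orthogonal projector of rank~$p$.

Apply Lemma~\ref{lem:pieces} to~$1/Q$ and to the nonzero entries of~$F/Q$ and~$g/Q$. It gives a partition into at most~$Cq^2s\Lambda$ intervals.
On a singleton~$\{j\}$, set~$(\Psi_*Y)_j=Y_j-X_j$, which incurs no error.
On the other intervals, we have two options.

\emph{First option.} Approximate~$1/Q$ with relative error~$1/N$ by a polynomial~$h$ of degree at most~$C\Lambda$, and take~$(F_I,g_I)=(hF,hg)$.
There is no bias, and the risk at frequency~$j$ is~$m+p\,|1-h(\zeta_j)Q(\zeta_j)|^2$. Here~$r_I\le s+C\Lambda$.

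\emph{Second option.} Approximate each entry of~$F/Q$ and~$g/Q$ with relative error~$\veps=1/(N(1+\|x\|))$.
Since~$\|g(\zeta_j)/Q(\zeta_j)\|\le\|X_j\|$, the bias at frequency~$j$ has norm at most~$2\veps\sqrt q\,\|X_j\|$. The variance is at most~$(\sqrt m+\veps\sqrt q)^2$.
Here~$r_I\le C(\Lambda+\log(1+\|x\|))$.

In both cases the norm constraint holds, and the total risk is at most~$mn+C$.
Degrees above~$n$ can be reduced to~$n$, because only the values at the~$\zeta_j$ matter.
The better of the two options has
\[
\size(\cM_*)\le Cq^4s\Lambda\,\big(\Lambda+\min\{s,\log(1+\|x\|)\}\big).
\]
Substituting this into~\eqref{eq:oracle} proves the theorem.\qed

\appendix

\section{Auxiliary results}\label{apx}

\subsection{Two degree bounds}

Both lemmas are applications of B\'ezout's theorem. We need its bihomogeneous form~\cite{ms}: a system of~$M$ equations of bidegree~$(1,1)$ on~$\mathbb P^\kappa\times\mathbb P^{M-\kappa}$ has at most~$\binom M\kappa$ isolated solutions.

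\begin{lemma}\label{lem:kernel}
Let~$T(\theta)$ be an~$M\times N$ matrix that is affine in~$\theta\in\C^a$. Assume that the set~$U=\{\theta:\operatorname{rank}T(\theta)=M\}$ is nonempty.
Then the Zariski closure~$V$ of~$\bigcup_{\theta\in U}\ker T(\theta)$ is a variety. For some integer~$0\le\kappa\le\min\{a,M\}$,
\[
\dim V=N-M+\kappa,\qquad\deg V\le\binom M\kappa .
\]
\end{lemma}

\begin{proof}
The set~$W=\{(\theta,x):\theta\in U,\ T(\theta)x=0\}$ is a vector bundle of rank~$N-M$ over~$U$, so it is smooth and irreducible.
It projects dominantly onto~$V$. Hence~$V$ is irreducible and its dimension has the stated form.

At some point~$(\theta_0,x_0)$, the differential of the projection has rank~$\dim V$. It is injective along the fiber of the bundle.
We can therefore choose an affine subspace~$A\ni\theta_0$ of dimension~$\kappa$ such that the rank is unchanged on the part~$W_A$ of~$W$ lying over~$A\cap U$.
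As~$\dim W_A=\dim V$, the fibers of~$W_A\to V$ are nonempty and finite over a dense Zariski-open subset of~$V$.

A generic affine subspace~$L$ of dimension~$M-\kappa$ meets~$V$ in~$\deg V$ points, all in that subset.
So the system~$T(\theta)x=0$ has finitely many solutions in~$(A\cap U)\times L$, and at least~$\deg V$ of them.
This product is open in~$\mathbb P^\kappa\times\mathbb P^{M-\kappa}$, so these solutions remain isolated there. B\'ezout's bound applies.
\end{proof}

\begin{lemma}\label{lem:image}
Let a polynomial map have degree~$h\ge1$ and maximal Jacobian rank~$d$. The Zariski closure~$V$ of its image is a variety of dimension~$d$ and degree at most~$h^d$.
\end{lemma}

\begin{proof}
Irreducibility and the value of the dimension are standard.
Restrict the map to a~$d$-dimensional affine subspace on which its Jacobian still attains rank~$d$. The restriction is dominant onto~$V$ and generically finite.
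Then~$d$ generic affine equations on~$\C^N$ pull back to~$d$ equations of degree at most~$h$ on~$\C^d$. They have finitely many solutions, and at least~$\deg V$ of them. By B\'ezout's theorem, there are at most~$h^d$.
\end{proof}

\subsection{The dimension as a lower bound}

\begin{lemma}\label{lem:cone}
Let a cone~$X\subseteq\C^N$ contain the image of a polynomial map whose Jacobian has rank~$d$ at some point. Then~$\Risk(X)\ge\sigma^2d$.
\end{lemma}

\begin{proof}
After restricting the map and changing variables, we may assume that it is~$\psi:\C^d\to X$, with~$D\psi(0)$ an isometry.
Let~$u$ be uniform on the ball of radius~$r$ in~$\C^d$. For~$t>0$, the vector~$t\psi(u/t)$ defines a prior on~$X$.
As~$t\to\infty$, its translate~$t\psi(u/t)-t\psi(0)$ converges uniformly to~$D\psi(0)u$.
The Bayes risk is invariant under translation, and it is continuous under uniform perturbations of a bounded prior.
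Thus~$\Risk(X)$ is at least the Bayes risk of estimating~$u$ in the model~\eqref{eq:model} on~$\C^d$. The latter tends to~$\sigma^2d$ as~$r\to\infty$.
\end{proof}

\subsection{Piecewise polynomial approximation with small relative error}

\begin{lemma}\label{lem:pieces}
Consider nonzero rational functions with at most~$K$ zeros and poles in~$\C$ in total, counted with multiplicity, where~$K\ge1$.
Then~$\{0,\dots,n-1\}$ splits into at most~$CK\log(en)$ intervals with the following property.
If an interval~$I$ is not a singleton and~$f$ is one of the functions, then~$f(\zeta_j)\notin\{0,\infty\}$ for~$j\in I$. Moreover, for every~$r\ge0$, some polynomial~$h$ of degree at most~$r$ satisfies
\[
\max_{j\in I}|h(\zeta_j)/f(\zeta_j)-1|\le e^2\,2^{-r}.
\]
\end{lemma}

\begin{proof}
Let~$a$ run over the zeros and poles, with multiplicity. We may assume that there is at least one.
Put~$S(z)=\sum_a|z-a|^{-1}$.
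We build the intervals from left to right. Let~$\zeta$ be the first unused node, and let~$\delta=1/(4S(\zeta))$, with~$\delta=0$ if~$S(\zeta)=\infty$.
The next interval is the longest run of consecutive nodes that starts at~$\zeta$ and stays within distance~$\delta$ of it.

If~$\delta>0$, then on the disc~$|z-\zeta|\le2\delta$ we have~$\sum_a|z-\zeta|/|\zeta-a|\le1/2$. So~$e^{-1}\le|f(z)/f(\zeta)|\le e$ on this disc.
By Cauchy's estimates, the Taylor polynomial of degree~$r$ errs by at most~$e|f(\zeta)|2^{-r}$ when~$|z-\zeta|\le\delta$. This gives the approximation claim.

To count the intervals, let~$S_n(z)=\sum_a\min\{n,|z-a|^{-1}\}$. A harmonic sum gives~$\sum_jS_n(\zeta_j)\le CKn\log(en)$.
At most~$CK$ intervals start within distance~$1/n$ of some~$a$.
Consider any other interval~$I$, except the last one. By maximality,~$2\pi|I|/n>\delta$.
For~$j\in I$ we also have~$|\zeta_j-a|\le\frac54|\zeta-a|$, so~$S_n(\zeta_j)\ge\frac45S(\zeta)=1/(5\delta)$.
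Therefore~$\sum_{j\in I}S_n(\zeta_j)\ge n/(10\pi)$, and there are at most~$CK\log(en)$ such intervals.
\end{proof}

\end{document}
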